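# On Recomputing Dependencies in QCDCL Proof Systems: Hereditary Schemes Cannot Simulate Expansion without New Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependency schemes allow QCDCL solvers for quantified Boolean formulas (QBFs) to ignore spurious dependencies. Lower bounds in their presence are often proved by making the scheme trivial on the input. Such arguments break down when a solver may derive and delete clauses and then recompute the scheme.

For QBFs with one universal variable, we define a calculus $\mathtt{Rec}$ that permits this. It has long-distance learning, clause deletion, case splitting and an oracle for propositional reasoning. It can recompute, on any tautology-free clause set it reaches, any *hereditary* scheme: one whose answers stay sound when clauses are deleted and existential variables are assigned. Every normal scheme is hereditary, whether or not it is tractable.

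Recomputation is powerful. With the standard scheme alone, it gives linear-size refutations of formulas whose winning strategy is an arbitrary circuit. Our main result is that it still cannot replace expansion. We give explicit formulas with $n$ clauses and $m=\Theta(\log n)$ innermost variables that $\forall\mathtt{Exp{+}Res}$ refutes in $O(n)$ steps. For fixed $\varepsilon>0$, every $\mathtt{Rec}$ refutation with at most $(1-\varepsilon)m$ new existential variables has size $2^{n^{\Omega(1)}}$. With $m$ new variables, the number that expansion adds, polynomial size suffices. We determine the trade-off in between up to polylogarithmic factors in the exponent. The lower bound applies to QCDCL with normal schemes under every decision policy, with or without cube learning.

## 1 Introduction

Two approaches dominate the solving of quantified Boolean formulas. Expansion solvers remove a universal variable by making one copy of the later existential variables for each of its values. Their reasoning is modelled by the proof system $\forall\mathtt{Exp{+}Res}$ [14]. Solvers based on quantified conflict-driven clause learning (QCDCL) keep a single copy of each variable and remove universal literals by reduction. Their runs yield proofs in long-distance Q-resolution, $\mathtt{LDQ\text{-}Res}$ (see [6]). Expansion can be exponentially stronger than $\mathtt{LDQ\text{-}Res}$ [7].

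Dependency schemes strengthen reduction by recognising that an existential variable need not depend on an earlier universal one. Increasingly sharp schemes have been found: the standard scheme $\mathtt D^{\mathtt{std}}$ [18], the reflexive resolution path scheme $\mathtt D^{\mathtt{rrs}}$ [19], the tautology-free scheme [5], and the pure universal scheme $\mathtt D^{\forall\mathtt{pure}}$ [11].

Choudhury and Mahajan [12] formalised QCDCL with cube learning and with a scheme used in preprocessing, decisions, propagation and learning. They ask for lower bound techniques that apply once decisions may follow the scheme. Their own lower bound in that setting uses the $\mathtt{DoubleLongEq}$ formulas, in which two added clauses make $\mathtt D^{\mathtt{rrs}}$ trivial. The argument needs the scheme to be computed with those clauses present. A solver that deletes them and recomputes is left with the $\mathtt{Equality}$ formulas, on which $\mathtt D^{\mathtt{rrs}}$ allows every universal literal to be reduced.

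Recomputation is an established idea. Beyersdorff and Blinkhorn [3] recompute the scheme on restrictions of the input. The proof format DQRAT [9, 11] recomputes it on the current clause set, after additions and deletions. Given fresh copies of variables, resolution paths of this kind can simulate expansion [15]. This raises a basic question about the heuristic. *Can a good enough scheme, recomputed at the right moments, achieve what expansion achieves without making the copies?*

We show that no hereditary scheme can. Our contributions are the following.

**A calculus for recomputation.** We introduce hereditary schemes and show that they include all normal schemes, the class used in [12] (Proposition 3.2). We then define the calculus $\mathtt{Rec}$ for formulas with one universal variable. It contains the refutations of the QCDCL systems of [12] with normal schemes. It also contains those of solvers that alternate such runs with inprocessing and recomputation, provided clauses with merged literals are dropped at each recomputation.

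**The power of recomputation.** The scheme $\mathtt D^{\mathtt{std}}$ is useless as a preprocessor [12, Proposition 4.2]. When recomputed, it gives linear-size refutations of formulas whose only winning strategy is computed by an arbitrary circuit. Yet every hereditary scheme is trivial on these formulas as given (Theorem 3.8). So superpolynomial lower bounds for $\mathtt{Rec}$ cannot come from extracting strategies into a weak circuit class, as in [7]. The cost technique of [4] gives nothing with one universal variable. Propositional hardness is removed by the oracle, as in [8].

**The limit of recomputation.** We define formulas $\mathtt{RowCol}^{\oplus}_m$ of size $2^{O(m)}$ with $m$ innermost variables and linear-length expansion refutations. Suppose a refutation may use $M$ existential variables outside the outermost block of the input, where $m\le M\le 2m$, and put $g=2^{m-M/2}$. We prove that the least size of a $\mathtt{Rec}$ refutation lies between
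$$2^{\Omega(g/m^{3/2})}\quad\text{and}\quad 2^{O(gm)}$$
(Theorem 4.9). The lower bound holds for all hereditary schemes together, and the upper bound uses only $\mathtt D^{\mathtt{rrs}}$. Short refutations must therefore almost double the innermost block. We know of no earlier lower bound that allows a propositional oracle, deletion, and recomputation on derived clauses, even for $\mathtt D^{\mathtt{rrs}}$.

The idea is as follows. The innermost variables point to a row of a matrix when the universal variable is 0, and to a column when it is 1. Every row contradicts every column, in the cell they share. We show that a recomputation can dispose of a row–column pair only if a *single* assignment to the innermost variables nearly determines both the row and the column. With substantially fewer than $2m$ variables, there are too few such assignments.

The row–column pattern comes from the completion formulas of [14]. Binary encodings are used against propositional proofs without new variables in [10].

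**Organisation of the paper.** Section 2 gives the background. Section 3 defines $\mathtt{Rec}$, proves it sound, and shows its strength. Section 4 introduces the new formulas and proves the trade-off. Section 5 discusses the scope of the result and what remains open.

## 2 Preliminaries

### 2.1 Basic notation

A CNF is a set of clauses, and $F[\alpha]$ is its restriction by a partial assignment $\alpha$. The empty clause is $\square$. For a clause $C$ and a CNF $F$, we write $C\vee F$ for $\{C\vee E: E\in F\}$. The clause falsified exactly by the extensions of an assignment $\gamma$ is $\neg\gamma$. For a tuple $T$ of $m$ variables and $i\in\{0,1\}^m$, the clause falsified exactly when $T=i$ is $[T\ne i]$.

From now on, every QBF has the form
$$\exists O\,\forall u\,\exists I\cdot F,$$
where $u$ is one variable and $F$ has no tautological clause. Variables in $O$ are *outer* and variables in $I$ are *inner*. The outer literals of a clause form its *outer part*. The QBF is true exactly when there are assignments $\alpha$ to $O$ and $p,q$ to $I$ such that both $(\alpha,u=0,p)$ and $(\alpha,u=1,q)$ satisfy $F$.

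### 2.2 Proof systems and dependency schemes

For such a prefix, $\mathtt{LDQ\text{-}Res}$ has two rules.

- *Reduction* removes $u$ or $\bar u$ from a clause with no inner literal.
- *Resolution* is on an existential pivot and may not create complementary existential literals. If one premise contains $u$ and the other contains $\bar u$, the pivot must be outer.

A clause containing both $u$ and $\bar u$ is *merged*. The system $\mathtt{Q\text{-}Res}$ forbids merged clauses. A $\forall\mathtt{Exp{+}Res}$ refutation is a resolution refutation of $F[u=0]\cup F[u=1]$, where the two parts share $O$ and use disjoint copies $I^0,I^1$ of $I$.

A dependency scheme $\mathtt D$ assigns to each QBF $\Phi$ a set $\mathtt D(\Phi)$ of pairs of variables. An inner variable $t$ is *independent* if $(u,t)\notin\mathtt D(\Phi)$. The systems $\mathtt{Q(D)\text{-}Res}$ and $\mathtt{LDQ(D)\text{-}Res}$ apply the rules above with the independent variables treated as outer.

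The scheme $\mathtt D^{\mathtt{std}}$ contains $(u,t)$ when a clause mentioning $u$ is linked to a clause mentioning $t$ by a chain of clauses in which neighbours share an inner variable. The scheme $\mathtt D^{\mathtt{rrs}}$ demands two such chains, one from the literal $u$ and one from $\bar u$, with further conditions on polarities [19]. We will not need those conditions.

A scheme is *normal* [16] if it is monotone and simple.

- *Monotone* means that $\mathtt D(\Phi[\alpha])\subseteq\mathtt D(\Phi)$ for every partial assignment $\alpha$.
- *Simple* implies that if the prefix begins with $\forall u$, then no $\mathtt{LDQ(D)\text{-}Res}$ refutation contains both $u$ and $\bar u$. Here every line is required to contribute to the last.

The schemes $\mathtt D^{\mathtt{std}}$ and $\mathtt D^{\mathtt{rrs}}$ are normal [16], as is $\mathtt D^{\forall\mathtt{pure}}$ [11].

### 2.3 The QCDCL proof systems

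A derivation in $\mathtt{QCDCL}^{\mathtt{ORD}}(\mathtt D,\mathtt{CubePol})$ is a sequence of trails, each followed by a learnt clause or cube [12]. The policy $\mathtt{ORD}$ governs decisions, and $\mathtt{CubePol}$ governs cubes. We need only the following fact.

**Proposition 2.1** ([12, Definition 3.3 and Lemma 3.12]). *Let $\mathtt D$ be normal. For every decision policy and cube policy, a clause learnt from a trail has an $\mathtt{LDQ(D)\text{-}Res}$ derivation from the input and the earlier learnt clauses. Its length is linear in that of the trail.*

## 3 Adding recomputation to the proof systems

### 3.1 Hereditary schemes

A lower bound for a fixed, easily recognised family of false formulas needs some assumption on the scheme. Otherwise the scheme could recognise the family and declare everything independent. We assume that a claim of independence does not rely on the presence of particular clauses and survives assignments.

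**Definition 3.1.** A *minor* of $\Phi$ is obtained by assigning all outer variables and any set of inner variables, and deleting any set of clauses. A scheme $\mathtt D$ is *hereditary* if, for every $\Phi$, every true minor of $\Phi$ stays true when its variables that are independent in $\Phi$ are quantified before $u$.

No bound is placed on the cost of computing $\mathtt D$. In particular, a scheme is hereditary if moving its independent variables outward always preserves truth and it never gains pairs in passing to a minor.

**Proposition 3.2.** *Every normal scheme is hereditary.*

*Proof.* Let $\forall u\,\exists I\cdot G$ be a minor of $\Phi$, obtained with the assignment $\alpha$. Let $S\subseteq I$ consist of the variables independent in $\Phi$. Suppose that $\exists S\,\forall u\,\exists(I\setminus S)\cdot G$ is false, and take a $\mathtt{Q\text{-}Res}$ refutation of it.

By monotonicity, the variables of $S$ are independent in $\Phi[\alpha]$. So this is also an $\mathtt{LDQ(D)\text{-}Res}$ refutation of $\Phi[\alpha]$. By simplicity, it contains at most one of $u,\bar u$. Falsifying that literal gives a resolution refutation of $G[u=b]$ for some $b$. Hence the minor is false. ∎

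The calculus uses only the following property.

**Definition 3.3.** A set $S\subseteq I$ is *safe* in $\exists O\,\forall u\,\exists I\cdot F$ if the following holds for every assignment $\alpha$ to $O$ and every $G\subseteq F[\alpha]$. If $G[u=0]$ and $G[u=1]$ are both satisfiable, then they have satisfying assignments that agree on $S$.

Suppose a hereditary scheme is computed on $F$, with a prefix whose outer block is contained in $O$. By Definition 3.1, every subset of $I$ that it declares independent is safe.

### 3.2 Defining the calculus

**Definition 3.4** ($\mathtt{Rec}_M$). Let $\Phi=\exists X\,\forall u\,\exists T\cdot\varphi$ and $M\ge|T|$. Enlarge $T$ by new variables to a set $Y$ of size $M$. A *state* is a QBF $\exists O\,\forall u\,\exists I\cdot F$ in which $O,I$ partition $X\cup Y$ and $X\subseteq O$. The initial state is $\exists X\,\forall u\,\exists Y\cdot\varphi$. There are four kinds of step.

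1. **Rewrite.** Replace $F$ by any $F'$ with the following property. For all assignments $\alpha$ to $O$ and $b\in\{0,1\}$, if $F[\alpha,u=b]$ is satisfiable then so is $F'[\alpha,u=b]$.
2. **Learn.** Add a non-tautological clause, supplying an $\mathtt{LDQ\text{-}Res}$ derivation of it from the state.
3. **Shift.** Move a non-empty safe set from $I$ to $O$.
4. **Split.** Choose an assignment $\gamma$ to some outer variables. Supply a refutation of the state extended by the literals of $\gamma$ as unit clauses. Then add $\neg\gamma$ to the original state.

A *refutation* is a finite, finitely nested sequence of steps ending in a state that contains $\square$. Its *size* is the number of distinct clauses plus the number of Split steps. Both are counted over all supplied derivations and sub-refutations.

Rewrite includes clause deletion and the addition of any implied clause. It also includes defining an unused inner variable, and indeed any re-encoding of the inner variables. A variable defined from outer variables can be shifted at once, so extension variables are available at both levels. The case $M=|T|$ is the case of no new variables.

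The side conditions of Rewrite and Shift need not be efficiently checkable, which only strengthens a lower bound. We call a Rewrite step *elementary* if it deletes clauses or adds a resolvent or a weakening.

We first eliminate Learn steps. A refutation is *plain* if it has none. In exchange, it and its sub-refutations may end in any state that contains $\square$, $(u)$ or $(\bar u)$. The *context* of a Split step is the union of its clause $\neg\gamma$ and the corresponding clauses of all Split steps enclosing it. The *$X$-part* of a clause or context is its set of literals over $X$.

**Lemma 3.5.**

*(a) Every state in a plain refutation is false.*

*(b) If $\Phi$ has a $\mathtt{Rec}_M$ refutation of size $s$, then there are a plain $\mathtt{Rec}_M$ refutation of $\Phi$ and a family $\mathcal K$ of at most $s$ sets of literals with the following property. The $X$-part of each context and each non-unit clause is a union of at most $M+2$ members of $\mathcal K$.*

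*In particular, $\mathtt{Rec}_M$ is sound.*

*Proof.* (a) Final states are false. Rewrite preserves truth by definition, and Shift does so by taking $G=F[\alpha]$. For Split, induction on nesting shows that the extended state is false. So every winning outer assignment satisfies $\neg\gamma$, and Split preserves truth too.

(b) Let $\mathcal K$ consist of the $X$-parts of the clauses and contexts of the given refutation. We replace a Learn step by going through its derivation and adding the non-merged lines to the state one at a time. Let $H$ consist of the clauses of the original state and the non-merged lines treated so far.

*Claim.* Let $C$ be a line treated so far, and let the assignment $\alpha$ to $O$ falsify its outer part. Then for some $b$, unit propagation on $H$ reaches a conflict when started from $\alpha$, $u=b$ and the negations of the inner literals of $C$.

We use induction along the derivation. If $C$ is not merged, then $C\in H$ is itself falsified for a suitable $b$. Otherwise $C$ is a resolvent.

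- If the pivot is outer, then $\alpha$ falsifies the outer part of one premise. The inner literals of that premise lie in $C$, so the induction hypothesis applies.
- If the pivot is inner, then one premise is merged and the other contains neither $u$ nor $\bar u$. The latter lies in $H$ and propagates its pivot literal. All inner literals of the merged premise are then false, and the induction hypothesis applies.

This proves the claim.

A non-merged resolvent has non-merged premises, so Rewrite can add it. Now consider a reduction whose premise has outer part $A$ and no inner literal. Let $\alpha$ falsify $A$. By the claim, $H[\alpha,u=b]$ is refuted by unit propagation for some $b$. This uses at most $M+1$ clauses of $H$: one reason for each propagated variable, and a conflict clause. Their outer parts are falsified by $\alpha$.

Let $\gamma_\alpha$ be the restriction of $\alpha$ to the outer variables of these clauses, and split on $\gamma_\alpha$. The extended state implies $(u)$ or $(\bar u)$, so one Rewrite step ends the sub-refutation. Do this for every $\alpha$ that falsifies $A$. The resulting clauses $\neg\gamma_\alpha$ together imply $A$, and hence the conclusion of the reduction. When the derivation is finished, delete the auxiliary clauses.

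The $X$-part of each $\neg\gamma_\alpha$ is a union of at most $M+1$ members of $\mathcal K$. Its context needs at most one more. ∎

The plain refutation may be very large. Only its width will matter.

We now relate the calculus to solvers. A run of *QCDCL with inprocessing* consists of rounds. In each round, the solver computes a normal scheme $\mathtt D$ on its current formula. It may treat variables found independent in earlier rounds as outer. It may then reduce its clauses using $\mathtt D$, and it carries out a $\mathtt{QCDCL}^{\mathtt{ORD}}(\mathtt D,\mathtt{CubePol})$ derivation. Between rounds it drops its merged clauses and may perform Rewrite steps, with the variables found independent so far regarded as outer. Schemes and policies may change from round to round. The systems of [12] with normal schemes, including those with preprocessing, are special cases.

**Observation 3.6.** *Suppose such a run refutes $\Phi$, using $M$ existential variables outside $X$ and $\tau$ trails. Suppose its input, preprocessing and Rewrite steps contain $\sigma$ clauses in total. Then $\Phi$ has a $\mathtt{Rec}_M$ refutation of size $O(\sigma+\tau(|X|+M))$.*

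*Proof.* Whenever a scheme is computed, shift the newly independent variables. This is allowed by Proposition 3.2. By Proposition 2.1, the learnt clauses of the round then lie in one $\mathtt{LDQ\text{-}Res}$ derivation from the state. Learn steps add those that are not merged, and also the reduced clauses. Shared lines are counted once. ∎

### 3.3 Strength of recomputation

**Formula 3.7** (cf. [7]). Let $\Gamma$ be a circuit with inputs $X$ and NAND gates $t_1,\dots,t_s$ in topological order. Assume that every gate has a path to the output $t_s$. For a gate $t_k$ with inputs $a,b$, let
$$\mathrm{Def}_k=\{t_k\vee a,\ \ t_k\vee b,\ \ \bar t_k\vee\bar a\vee\bar b\}.$$
The formula $\mathtt{QCirc}(\Gamma)$ has prefix $\exists X\,\forall u\,\exists t_1\cdots t_s$. Its matrix consists of all the $\mathrm{Def}_k$, together with $u\vee t_s$ and $\bar u\vee\bar t_s$.

The only winning strategy for the universal player is $u=\Gamma(X)$.

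**Theorem 3.8.**

*(a) No hereditary scheme declares any gate of $\mathtt{QCirc}(\Gamma)$ independent.*

*(b) $\mathtt{QCirc}(\Gamma)$ has a $\mathtt{Rec}$ refutation of size $O(s)$ without new variables or Split steps. All its Rewrite steps are elementary, and all its Shift steps are justified by $\mathtt D^{\mathtt{std}}$.*

*Proof.* (a) Take a shortest path from a gate $t$ to $t_s$. Assign 1 to $X$ and to all gates off the path. Keep only the two clauses mentioning $u$ and the definitions of the gates after $t$ on the path. The path is shortest, so every input of such a gate is either its predecessor or off the path. The minor therefore says that each of these gates negates its predecessor and that $t_s=\bar u$. It is true, but not with $t$ constant.

(b) Suppose that $t_1,\dots,t_{k-1}$ are outer and the matrix is the original one. Let $U_k$ be the set of clauses outside $\mathrm{Def}_k$ that mention $t_k$. Replace them by their non-tautological resolvents with $\mathrm{Def}_k$ on $t_k$. Thus $E\vee t_k$ becomes $E\vee\bar a\vee\bar b$, and $E\vee\bar t_k$ becomes $E\vee a$ and $E\vee b$.

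Now $t_k$ occurs only in $\mathrm{Def}_k$, whose other variables are outer. So $\mathtt D^{\mathtt{std}}$ declares $t_k$ independent, and we shift it.

Each clause of $U_k$ is implied by its replacements and $\mathrm{Def}_k$. Only constantly many variables are involved, so it can be restored in $O(1)$ elementary steps. Then delete the replacements.

We have $\sum_k|U_k|=O(s)$. When all gates are outer, reduce the two clauses mentioning $u$ and resolve the results. ∎

Moving defined variables outward is also the aim of [17], and deleting clauses to enable a recomputation appears in [11, Example 4]. The proof above needs no fresh variables.

Take $\Gamma$ to be a linear-size parity circuit. Refutations in $\mathtt{Q\text{-}Res}$ yield bounded-depth circuits of polynomially related size for a winning strategy [7], so they are exponentially large here [13]. By (a), the same holds in $\mathtt{Q(D)\text{-}Res}$ for every hereditary $\mathtt D$. Thus recomputing $\mathtt D^{\mathtt{std}}$ can be exponentially better than using any hereditary scheme once in $\mathtt{Q\text{-}Res}$.

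## 4 Recomputation versus expansion

### 4.1 A new formula

Fix $m\ge4$, and put $N=2^m$, $\ell=6m$ and $L=2^\ell=N^6$. Throughout this section,
$$m\le M\le2m\qquad\text{and}\qquad g=N/2^{M/2}.$$

A *cell* has variables $e_{h,v}$ for $0\le h\le\ell L$ and $v\in\mathbb Z_L$. We call $h$ the *layer* of $e_{h,v}$. Define two CNFs on a cell:
$$P=\{e_{0,0}\}\cup\{\bar e_{h,v}\vee e_{h+1,2v}\vee e_{h+1,2v+1}: h<\ell L,\ v\in\mathbb Z_L\},$$
$$Z=\{\bar e_{\ell L,v}:v\in\mathbb Z_L\}.$$
Their union is a pebbling contradiction [2] with the polarities reversed. Unit propagation refutes it, starting from the last layer.

**Formula 4.1.** Let $X$ be the disjoint union of cells $X_{ij}$ for $i,j\in\{0,1\}^m$, and let $|T|=m$. The formula $\mathtt{RowCol}_m$ has prefix $\exists X\,\forall u\,\exists T$. Its matrix contains, for all $i$ and $j$, the clauses
$$u\vee[T\ne i]\vee P(X_{ij})\qquad\text{and}\qquad\bar u\vee[T\ne j]\vee Z(X_{ij}).$$
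The formula $\mathtt{RowCol}^{\oplus}_m$ is obtained by replacing each $x\in X$ with the exclusive-or of two outer variables $x',x''$. Each clause is expanded in the usual way into at most eight clauses.

For $u=0$, the variables $T$ must name a row whose cells all satisfy $P$. For $u=1$, they must name a column whose cells all satisfy $Z$. Both formulas have $\Theta(mN^{14})$ clauses and variables.

**Lemma 4.2.** *$\mathtt{RowCol}^{\oplus}_m$ has a $\forall\mathtt{Exp{+}Res}$ refutation whose length is linear in its number of clauses.*

*Proof.* Each step in the unit refutation of $P\cup Z$ involves at most three variables, so it costs $O(1)$ steps after the substitution. Carrying out this refutation in cell $X_{ij}$ derives $[T^0\ne i]\vee[T^1\ne j]$. These $N^2$ clauses exclude all assignments to $T^0\cup T^1$, and $N^2-1$ further steps give $\square$. ∎

**Lemma 4.3.** *$\mathtt{RowCol}^{\oplus}_m$ has a $\mathtt{Rec}_M$ refutation of size $2^{O(gm)}$ with a single Shift step, justified by $\mathtt D^{\mathtt{rrs}}$.*

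*Proof.* Let $h=\lfloor M/2\rfloor$, and choose disjoint tuples $A,B$ of $h$ inner variables each. Divide the rows into $2^h$ groups of $2^{m-h}\le2g$ rows, and do the same for the columns.

The statement that some row in group $a$ satisfies the substituted $P$ in all its cells is a disjunction of at most $2g$ CNFs of size $N^{O(1)}$. So it has a CNF $P_a$ of size $N^{O(g)}$. Define $Z_b$ in the same way for the column group $b$. Rewrite the matrix as
$$\bigcup_a\bigl(u\vee[A\ne a]\vee P_a\bigr)\ \cup\ \bigcup_b\bigl(\bar u\vee[B\ne b]\vee Z_b\bigr).$$
The two halves share no inner variable, so $\mathtt D^{\mathtt{rrs}}$ declares every inner variable independent. Shift them all, and reduce every clause. The result is unsatisfiable, so Rewrite gives $\square$. ∎

For $M=2m$ the oracle is not needed. Define a copy $T'$ of $T$ and use resolution to transfer the clauses containing $\bar u$ to $T'$. Delete their originals and the definitions. Then shift, reduce, and follow Lemma 4.2. This is the copying idea of [15].

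### 4.2 From size to width

The *width* of a plain refutation is the largest number of variables of $X$ in any clause or context. We use the standard random restriction for exclusive-or substitutions (see [1]).

**Lemma 4.4.** *If $\mathtt{RowCol}^{\oplus}_m$ has a $\mathtt{Rec}_M$ refutation of size $s$, then $\mathtt{RowCol}_m$ has a plain $\mathtt{Rec}_M$ refutation of width at most $(M+2)\log_{4/3}s$.*

*Proof.* Take the plain refutation and the family $\mathcal K$ from Lemma 3.5. Independently for each pair $x',x''$, choose one member at random and give it a random value. Consider a member of $\mathcal K$ that mentions more than $\log_{4/3}s$ pairs. The probability that none of its literals becomes true is less than $1/s$. So some restriction $\rho$ satisfies all such members.

Apply $\rho$ to every state. The conditions for Rewrite and Shift quantify over all outer assignments, so they still hold. If $\rho$ contradicts the assumption $\gamma$ of a Split step, remove that step and its sub-refutation, since its conclusion is satisfied. Otherwise restrict $\gamma$. After renaming each remaining variable $x'$ or $x''$ as $x$ or $\bar x$, we have a plain refutation of $\mathtt{RowCol}_m$.

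A surviving clause or context is not satisfied by $\rho$. Unless it is a unit clause, its $X$-part therefore comes from at most $M+2$ members of $\mathcal K$, each mentioning at most $\log_{4/3}s$ pairs. ∎

### 4.3 The width lower bound

No assignment to a cell satisfies both $P$ and $Z$. However, one assignment can be hard to tell apart from a solution of either.

**Lemma 4.5.** *There is a random triple $(\omega^P,\omega^Z,\omega)$ of assignments to a cell such that $\omega^P$ satisfies $P$, $\omega^Z$ satisfies $Z$, and for every variable $e$ of the cell,*
$$\Pr[\omega(e)\ne\omega^P(e)\mid\omega^P]\le1/L,\qquad\Pr[\omega(e)\ne\omega^Z(e)\mid\omega^Z]\le1/L.$$

*Proof.* Put $v_0=0$ and $v_{h+1}=2v_h+b_h \bmod L$, where the $b_h$ are independent uniform bits. Independently choose $a$ uniformly from $\{0,\dots,L-1\}$. The three assignments set $e_{h,v_h}$ to 1 in the following layers, and set all other variables to 0:

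- $\omega^P$ in every layer;
- $\omega^Z$ in the layers $h\le a\ell$;
- $\omega$ in every layer except those with $a\ell<h\le(a+1)\ell$.

Then $\omega^P$ satisfies $P$ and $\omega^Z$ satisfies $Z$.

Given $\omega^P$, the number $a$ is still uniform, and a given layer is omitted from $\omega$ for at most one value of $a$. This proves the first inequality.

The assignment $\omega^Z$ reveals exactly $a$ and $v_0,\dots,v_{a\ell}$. It differs from $\omega$ at $e_{h,v}$ only if $h>(a+1)\ell$ and $v_h=v$. For such $h$, the value $v_h$ is formed from $\ell$ unrevealed bits and is uniform in $\mathbb Z_L$. This proves the second inequality. ∎

Draw an independent triple for every cell, and define the following assignments to $X$:

- $z$ uses $\omega$ in every cell;
- $r_i$ uses $\omega^P$ in row $i$ and agrees with $z$ elsewhere;
- $c_j$ uses $\omega^Z$ in column $j$ and agrees with $z$ elsewhere.

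For the rest of this subsection, fix a plain $\mathtt{Rec}_M$ refutation of $\mathtt{RowCol}_m$ of width $w\le g$. Note that $w\ge1$. Also fix an ordering of all clauses. A clause or assumption *meets* a row or column if it mentions a variable in it. Each clause and each context meets at most $w$ rows and at most $w$ columns.

**Runs.** Let $x$ be an assignment to $X$ and $y$ an assignment to $Y$. The *run* of $(x,y)$ starts at the initial state and follows the steps of the refutation. At a Split step whose assumption is satisfied by $(x,y)$, it enters the sub-refutation and never returns. At any other Split step, it proceeds to the next state. Runs have the following properties.

- The run ends in a state containing $\square$, $(u)$ or $(\bar u)$.
- The outer block only grows, so the run has at most $M$ Shift steps.
- The assumptions it enters are nested, so together they mention at most $w$ variables of $X$.
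- The run up to a given state depends on $y$ only through the variables that are outer in that state.

In a given state, with $y$ understood, we write $(x,b,p)$ for the following total assignment. It uses $x$ on $X$ and $y$ on the other outer variables, sets $u=b$, and uses $p$ on the inner variables. If it falsifies a clause of the state, then $\mathrm{first}(x,b,p)$ denotes the first such clause.

Let $W(x)$ be the set of variables of $X$ that, for some $y$, occur in one of the following:

1. an assumption entered by the run of $(x,y)$;
2. a clause $\mathrm{first}(x,b,p)$, for any $b$ and $p$, in a state of that run to which Shift is applied.

The set $W(x)$ is determined by $x$ alone.

**Lemma 4.6.** *The triples can be chosen so that, for all $i$ and $j$, the assignment $z$ agrees with $r_i$ on $W(r_i)$ and with $c_j$ on $W(c_j)$.*

*Proof.* The number of inner variables decreases at every Shift step. So each $y$ contributes at most $w\bigl(1+\sum_{k=1}^M2\cdot2^k\bigr)\le w2^{M+2}$ variables. Hence
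$$|W(x)|\le4w\cdot2^{2M}\le4N\cdot2^{3M/2}\le4N^4.$$
Conditioning on $r_i$ fixes $W(r_i)$. By Lemma 4.5 and the independence of the cells, $z$ then differs from $r_i$ at any given variable with probability at most $1/L$. The same holds for $c_j$. The total probability of failure is at most $2N\cdot4N^4/N^6=8/N<1$. ∎

Fix such a choice. We follow the run of $(z,y)$, choosing the value of each variable of $Y$ when it becomes outer. At a state of this run:

- row $i$ is *alive* if the run of $(r_i,y)$ also reaches the state, and some $(r_i,0,p)$ satisfies its matrix;
- column $j$ is *alive* if the run of $(c_j,y)$ also reaches the state, and some $(c_j,1,q)$ satisfies its matrix.

We then say that $p$ *serves* $i$ and that $q$ *serves* $j$. The next lemma is the core of the argument.

**Lemma 4.7.** *Suppose Shift moves a set $S$ out of a state with $k$ inner variables, leaving $k'=k-|S|$. Let $\mathcal R$ and $\mathcal C$ be non-empty sets of rows and columns alive before the step. Then $y$ can be chosen on $S$ so that some $\mathcal R'\subseteq\mathcal R$ and $\mathcal C'\subseteq\mathcal C$ are alive after the step and satisfy*
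$$\frac{|\mathcal R'||\mathcal C'|}{2^{k'}}\ge\frac{|\mathcal R||\mathcal C|}{2^{k}}-4w^2,\qquad|\mathcal R'|,|\mathcal C'|\le w2^{k'}.$$

*Proof.* We work in the state before the step, with matrix $F$. Let $x$ be $r_i$ with $i\in\mathcal R$, or $c_j$ with $j\in\mathcal C$. The state lies on the run of $(x,y)$, so Lemma 4.6 gives:

> (1) $z$ and $x$ agree on the $X$-variables of every clause $\mathrm{first}(x,b,p)$.

For an assignment $\beta$ to $S$, let $\mathcal R_\beta$ be the set of rows in $\mathcal R$ served by an extension of $\beta$. Define $\mathcal C_\beta$ in the same way. If we set $y=\beta$ on $S$, these rows and columns are alive after the step.

*The size bounds.* Let $j\in\mathcal C$. The state is false by Lemma 3.5, and some $(c_j,1,q)$ satisfies $F$. Hence $\mathrm{first}(c_j,0,p)$ exists for every $p$. By (1), $\mathrm{first}(z,0,p)$ also exists for every $p$. If $p$ serves row $i$, the latter clause must meet row $i$, because $r_i$ and $z$ agree elsewhere. So $p$ serves at most $w$ rows, and $|\mathcal R_\beta|\le w2^{k'}$. Symmetrically, $|\mathcal C_\beta|\le w2^{k'}$.

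*Using safety.* For each $(i,j)\in\mathcal R\times\mathcal C$, fix $p$ serving $i$ and $q$ serving $j$. Take the clauses of $F$ satisfied by both $(z,0,p)$ and $(z,1,q)$, and let $G$ be their restriction by the outer assignment. Both $G[u=0]$ and $G[u=1]$ are satisfiable. Since $S$ is safe, they have satisfying assignments $p'$ and $q'$ that agree on $S$. Fix these too. By the choice of $G$:

> (2) Every clause of $F$ falsified by $(z,0,p')$ or by $(z,1,q')$ is falsified by $(z,0,p)$ or by $(z,1,q)$.

Since $p$ serves $i$ and $q$ serves $j$, we also have:

> (3) A clause of $F$ falsified by $(z,0,p)$ meets row $i$. A clause of $F$ falsified by $(z,1,q)$ meets column $j$.

Call the pair $(i,j)$ *lost* if $p'$ does not serve $i$ or $q'$ does not serve $j$. A pair that is not lost lies in $\mathcal R_\beta\times\mathcal C_\beta$ for some $\beta$.

*Counting lost pairs.* Suppose $p'$ does not serve $i$. Then the following three clauses exist and have the stated properties.

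(i) $\mathrm{first}(z,0,p')$ meets row $i$ or column $j$. This follows from (2) and (3).

(ii) $\mathrm{first}(c_j,0,p')$ meets row $i$. By (1), this clause is falsified by $(z,0,p')$. It is satisfied by $(c_j,1,q)$ and so, by (1) again, by $(z,1,q)$. By (2) it is falsified by $(z,0,p)$, and (3) applies.

(iii) $\mathrm{first}(r_i,0,p')$ meets column $j$. This clause exists because $p'$ does not serve $i$. By (1), it is falsified by $(z,0,p')$ and satisfied by $(z,0,p)$. By (2) it is falsified by $(z,1,q)$, and (3) applies.

We can now recover $(i,j)$ from $p'$ with few choices. The clause in (i) depends only on $p'$, and it gives $i$ or $j$ in one of at most $2w$ ways. If it gives $j$, then the clause in (ii) is determined and leaves at most $w$ choices for $i$. If it gives $i$, then the clause in (iii) leaves at most $w$ choices for $j$.

There are $2^k$ possibilities for $p'$. So there are at most $2w^22^k$ pairs for which $p'$ does not serve $i$. Exchanging rows with columns and $u=0$ with $u=1$ gives the same bound for $q'$. Therefore
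$$\sum_\beta|\mathcal R_\beta||\mathcal C_\beta|\ge|\mathcal R||\mathcal C|-4w^22^k.$$
The sum has $2^{k-k'}$ terms. Choose $\beta$ to give the largest. ∎

**Lemma 4.8.** *Every plain $\mathtt{Rec}_M$ refutation of $\mathtt{RowCol}_m$ has width at least $g/\sqrt{8M}$.*

*Proof.* Suppose its width $w$ satisfies $8Mw^2<g^2$. Then $w\le g$, so the preceding lemmas apply. Along the run of $(z,y)$ we maintain sets $\mathcal R,\mathcal C$ of alive rows and columns. With $k$ the current number of inner variables, we keep $|\mathcal R|,|\mathcal C|\le w2^k$ and track the quantity
$$\Psi=|\mathcal R||\mathcal C|/2^k.$$
Initially we take all rows and columns. Row $i$ is served by setting $T=i$, and column $j$ by setting $T=j$. We have $N\le w2^M$ and $\Psi=N^2/2^M=g^2$.

A Rewrite step keeps every alive row and column alive, by its side condition.

Consider a Split step with assumption $\gamma$.

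- Suppose $(z,y)$ does not satisfy $\gamma$. If $(r_i,y)$ satisfied $\gamma$ for some $i\in\mathcal R$, then the $X$-variables of $\gamma$ would lie in $W(r_i)$. By Lemma 4.6, $(z,y)$ would satisfy $\gamma$ too. So $(r_i,y)$ also skips the sub-refutation, and it satisfies the new clause $\neg\gamma$. The same holds for columns, and nothing is lost.
- Suppose $(z,y)$ satisfies $\gamma$. Remove from $\mathcal R$ and $\mathcal C$ the rows and columns that $\gamma$ meets. The others enter the sub-refutation and satisfy its new unit clauses, so they stay alive.

The Shift steps cut the run into at most $M+1$ stretches, and $k$ is constant on each. In one stretch we remove at most $w$ rows and $w$ columns. So $\Psi$ falls by at most $w(|\mathcal R|+|\mathcal C|)/2^k\le2w^2$.

At a Shift step with $\Psi>0$, Lemma 4.7 restores the size bounds and lowers $\Psi$ by at most $4w^2$. By induction, throughout the run,
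$$\Psi\ge g^2-2(M+1)w^2-4Mw^2\ge g^2-8Mw^2>0.$$
So the last state has an alive row and an alive column. This is impossible, since that state contains $\square$, $(u)$ or $(\bar u)$. ∎

### 4.4 Strength relations between the proof systems

**Theorem 4.9.** *Let $m\ge4$, $m\le M\le2m$ and $g=2^{m-M/2}$. The formula $\mathtt{RowCol}^{\oplus}_m$ has $n=\Theta(m2^{14m})$ clauses and a $\forall\mathtt{Exp{+}Res}$ refutation of length $O(n)$. The least size $s$ of a $\mathtt{Rec}_M$ refutation of it satisfies*
$$\left(\tfrac43\right)^{g/\left((M+2)\sqrt{8M}\right)}\ \le\ s\ \le\ 2^{O(gm)}.$$
*The upper bound needs only one computation of $\mathtt D^{\mathtt{rrs}}$.*

*Proof.* The upper bounds are Lemmas 4.2 and 4.3. Lemmas 4.4 and 4.8 give $(M+2)\log_{4/3}s\ge g/\sqrt{8M}$. ∎

Table 1 lists the main cases. Polynomial size forces $g=O(m^{5/2})$, and so requires at least $m-O(\log m)$ new variables.

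| System | New variables | Least refutation size |
|---|---|---|
| $\mathtt{Rec}$ | none | $2^{\tilde\Theta(\sqrt N)}$ |
| $\mathtt{Rec}$ | $\lfloor(1-\varepsilon)m\rfloor$, for fixed $0<\varepsilon<1$ | $2^{\tilde\Theta(N^{\varepsilon/2})}$ |
| $\mathtt{Rec}$ | $m$ | polynomial in $n$ |
| $\forall\mathtt{Exp{+}Res}$ | $m$ (the second copy of $T$) | $O(n)$ |

*Table 1. Refutations of $\mathtt{RowCol}^{\oplus}_m$. Here $N=2^m$, and $\tilde\Theta$ hides factors polynomial in $m$.*

**Corollary 4.10.** *Fix $0<\varepsilon\le1$. Consider any run of QCDCL with inprocessing, as defined in Section 3.2, that refutes $\mathtt{RowCol}^{\oplus}_m$ with at most $(1-\varepsilon)m$ new variables. Its number of trails plus the number of clauses in its preprocessing and Rewrite steps is $2^{n^{\Omega(1)}}$. This holds for all normal schemes, decision policies and cube policies. In particular, such solvers do not simulate $\forall\mathtt{Exp{+}Res}$.*

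*Proof.* Here $g\ge N^{\varepsilon/2}$. Combine Observation 3.6 with Theorem 4.9. ∎

## 5 Conclusions

Once a dependency scheme can be recomputed, its value on the input says little about its power. Every hereditary scheme is trivial on the circuit formulas, yet recomputing the standard scheme refutes them in linear size. What these schemes cannot supply is room to hold the replies to both values of a universal variable at once. On $\mathtt{RowCol}^{\oplus}_m$, the number of variables determines the refutation size up to polylogarithmic factors in the exponent. To that precision, no hereditary scheme improves on $\mathtt D^{\mathtt{rrs}}$.

The lower bound does not cover all of QRAT or DQRAT. The calculus has no new universal variables, no RAT additions on outer pivots, and no rule that eliminates a universal literal from a single clause by a blocking or path condition. It never moves a variable back inward, and its states contain no merged clauses. It would be interesting to know which of these features can be added while keeping an exponential lower bound.

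Two further questions remain. First, our formulas have logarithmically many inner variables, so logarithmically many new ones make them easy. Is there a family that is easy for expansion, but needs polynomially many new variables when only $\mathtt D^{\mathtt{rrs}}$ is recomputed? Second, Theorem 3.8 chooses its resolvents freely. Can the same speed-up be obtained when every new clause must be learnt from a trail?

## References

1. E. Ben-Sasson. Size-space tradeoffs for resolution. *SIAM J. Comput.* 38(6), 2009.
2. E. Ben-Sasson and A. Wigderson. Short proofs are narrow – resolution made simple. *J. ACM* 48(2), 2001.
3. O. Beyersdorff and J. Blinkhorn. Dynamic QBF dependencies in reduction and expansion. *ACM Trans. Comput. Logic* 21(2), 2020.
4. O. Beyersdorff, J. Blinkhorn and L. Hinde. Size, cost, and capacity: a semantic technique for hard random QBFs. *Log. Methods Comput. Sci.* 15(1), 2019.
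5. O. Beyersdorff, J. Blinkhorn and T. Peitl. Strong (D)QBF dependency schemes via tautology-free resolution paths. *SAT*, 2020.
6. O. Beyersdorff and B. Böhm. Understanding the relative strength of QBF CDCL solvers and QBF resolution. *Log. Methods Comput. Sci.* 19(2), 2023.
7. O. Beyersdorff, L. Chew and M. Janota. New resolution-based QBF calculi and their proof complexity. *ACM Trans. Comput. Theory* 11(4), 2019.
8. O. Beyersdorff, L. Hinde and J. Pich. Reasons for hardness in QBF proof systems. *ACM Trans. Comput. Theory* 12(2), 2020.
9. J. Blinkhorn. Simulating DQBF preprocessing techniques with resolution asymmetric tautologies. *ECCC*, 2020.
10. S. Buss and N. Thapen. DRAT and propagation redundancy proofs without new variables. *Log. Methods Comput. Sci.* 17(2), 2021.
11. L. Chew and T. Peitl. Strong (D)QBF dependency schemes via pure paths with applications to proof checking. arXiv:2605.29763, 2026.
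12. A. Choudhury and M. Mahajan. On the interplay of cube learning and dependency schemes in QCDCL proof systems. arXiv:2510.05876, 2025.
13. J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
14. M. Janota and J. Marques-Silva. Expansion-based QBF solving versus Q-resolution. *Theor. Comput. Sci.* 577, 2015.
15. B. Kiesl and M. Seidl. QRAT polynomially simulates ∀-Exp+Res. *SAT*, 2019.
16. T. Peitl, F. Slivovsky and S. Szeider. Long-distance Q-resolution with dependency schemes. *J. Autom. Reasoning* 63(1), 2019.
17. J. E. Reeves, M. J. H. Heule and R. E. Bryant. Moving definition variables in quantified Boolean formulas. *TACAS*, 2022.
18. M. Samer and S. Szeider. Backdoor sets of quantified Boolean formulas. *J. Autom. Reasoning* 42(1), 2009.
19. F. Slivovsky and S. Szeider. Soundness of Q-resolution with dependency schemes. *Theor. Comput. Sci.* 612, 2016.
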